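# Smooth Submodular Maximization under a Cardinality Constraint: Subpolynomial Sensitivity, Query Lower Bounds, and Gradient Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

The greedy algorithm for monotone submodular maximization can be made differentiable at the price of a small additive error. We ask how large the resulting derivatives must be. We consider choosing $K$ out of $n$ elements in the value oracle model, where marginal gains lie in $[0,1]$ and an additive error $\delta K$ is allowed for a constant $\delta>0$. The sensitivity of an algorithm is the Lipschitz constant of its normalized selection probabilities with respect to the marginal gains. Let $\rho=n/K$.

We give a polynomial-time algorithm with ratio $1-1/\mathrm e$ and sensitivity $\rho^{\mathrm O(1/\ln\ln\rho)}$. We then prove that this exponent is optimal up to a constant factor, until the $\tilde{\mathrm O}(\sqrt K)$ bound of the smoothed greedy algorithm takes over. Specifically, if $\rho$ and $K/\ln^3 n$ exceed a constant, every polynomial-query algorithm with a constant ratio $\alpha>\delta$ has sensitivity at least $\min\{\tilde\Omega(\sqrt K),\rho^{\Omega(1/\ln\ln\rho)}\}$. On the same hard instances, an exponential-time algorithm has logarithmic sensitivity. We also obtain corresponding bounds on the second moments of unbiased gradient estimators for linear functions of the output.

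## 1 Introduction

Many learning systems contain a step of the form

$$\underset{X\subseteq V}{\text{maximize}}\quad f(X,\theta)\qquad\text{subject to}\quad |X|\le K,$$

where $|V|=n$, the function $f(\cdot,\theta)$ is normalized, monotone, and submodular, and $\theta$ is estimated from data. Sensitivity analysis and end-to-end training both need derivatives of the chosen solution with respect to $\theta$.

Sakaue [18] showed how to obtain such derivatives while keeping an approximation guarantee. The algorithm, SMOOTHED GREEDY, randomizes each greedy choice. It achieves $(1-1/\mathrm e)\mathrm{OPT}-\delta K$ in expectation and admits unbiased gradient estimators. The parameter $\delta$ is meant to trade accuracy for smoothness, but only the accuracy side is quantified.

For linear objectives, entropy regularization gives derivatives of order $\ln n/\delta$. For submodular objectives, each choice alters the later marginal gains, so a small perturbation may be amplified many times. This leaves two questions:

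*Can we keep the greedy guarantee with much smaller derivatives?*

*Does efficient computation itself force large derivatives?*

**Our contribution** is an affirmative answer to both, with bounds of the same form. All results concern the cardinality constraint, the value oracle model, and marginal gains in $[0,1]$. We treat $\delta>0$ as a constant and write $\rho$ for $n/K$.

- **LOOKAHEAD GREEDY.** We give a polynomial-time algorithm with guarantee $(1-1/\mathrm e)\mathrm{OPT}-\delta K$ and sensitivity $\rho^{\mathrm O(1/\ln\ln\rho)}$. This is $n^{\mathrm o(1)}$ for every $K$, whereas the direct bound for SMOOTHED GREEDY is $\mathrm O(\sqrt K\ln n)$.
- **Lower bound.** For large $\rho$ and $K/\ln^3n$, the smaller of these two bounds is optimal among polynomial-query algorithms, up to logarithmic factors and the constant in the exponent. This remains true for every constant approximation ratio above $\delta$. In particular, polylogarithmic sensitivity is impossible already for $K=\sqrt n$.
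- **Gradient estimation.** For linear functions of the output, our algorithm has a gradient estimator that is unbiased at almost every parameter value and has second moment $\rho^{\mathrm O(1/\ln\ln\rho)}$. The lower bound carries over to the second moment of every unbiased estimator.

### 1.1 Related work

Differentiable submodular maximization was introduced in [19] and developed in [18, 21]. Epasto et al. [7] studied optimal trade-offs between accuracy and smoothness for a single soft-max. The $\sqrt K$ bound in Proposition 1 is an infinitesimal form of the composition argument used for private greedy algorithms [14].

Lipschitz continuity of combinatorial algorithms was formulated by Kumabe and Yoshida [12]. McMeel and Yoshida [13] studied submodular maximization under the deletion of an element. Fu et al. [9] proved a query barrier at ratio $2-\sqrt2$ for maintaining a solution as elements arrive. In those two submodular models, one update can change the optimal value substantially. Our perturbations change every feasible value only slightly, and our barrier applies to arbitrarily small constant ratios above $\delta$.

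Our algorithm combines descending thresholds [1], multiplicative weights [8], and the Poisson extension [5]. Multiplicative weights are also used for parallel submodular maximization [3]. The additional ingredient is an average over many scales, which weakens the feedback between the weights and the gains.

The lower bound uses the standard method of hiding a random partition [16, 20]. Multilevel versions of that method appear in [2, 4]. The pattern of two interleaved partitions of a path comes from the electronic mail game [17] and the two-envelope paradox [15]. Our task is to realize this pattern with two submodular functions whose marginal gains almost coincide.

### 1.2 Notation and definition

Let $f_X(v)=f(X\cup\{v\})-f(X)$. Let $\mathcal F$ be the class of submodular functions with $f(\emptyset)=0$ and $f_X(v)\in[0,1]$ for all $X$ and $v$. Define

$$\mathrm{OPT}(f)=\max_{|X|\le K}f(X),\qquad d(f,g)=\max_{X,v}|f_X(v)-g_X(v)|.$$

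From now on, $\rho=\max\{n/K,16\}$. Running times count value queries and operations on real numbers. Any subset of $V$ may be queried.

A randomized algorithm $\mathcal A$ returns a set $\mathcal A(f)$ of size at most $K$. It is *$(\alpha,\delta)$-approximate* if $\mathbb E[f(\mathcal A(f))]\ge\alpha\,\mathrm{OPT}(f)-\delta K$ for all $f\in\mathcal F$.

**Definition 1 (Sensitivity).** With $\mathbf 1_S$ denoting the indicator vector of $S$, let

$$\mathrm{Sens}(\mathcal A)=\sup_{f\ne g\in\mathcal F}\frac{\|\mathbb E[\mathbf 1_{\mathcal A(f)}]-\mathbb E[\mathbf 1_{\mathcal A(g)}]\|_1}{K\,d(f,g)}.$$

For a differentiable algorithm, this is the worst-case norm of the Jacobian used for sensitivity analysis in [18], divided by $K$.

## 2 Lookahead greedy algorithm

We first record a baseline; the proofs for this section are in Appendix A. With entropy regularization, SMOOTHED GREEDY repeatedly adds $v\notin S$ with probability proportional to $\exp(f_S(v)\ln n/\delta)$. It is $(1-1/\mathrm e,\delta)$-approximate [18, Theorem 1].

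**Proposition 1.** *SMOOTHED GREEDY has sensitivity at most $\sqrt K\ln n/\delta$.*

Our algorithm maintains a fractional solution $y\in\mathbb R_{\ge0}^V$ and a distribution $p$ on $V$. In each round it either adds a batch $(K/M)p$ to $y$ or improves $p$. Its parameters are

$$\varepsilon=\frac1{\lceil 10/\delta\rceil},\qquad M=\Big\lceil\frac{\mathrm e\sqrt{\ln\rho}}{\varepsilon}\Big\rceil,\qquad \Lambda=\ln(\varepsilon M),\qquad T=\Big\lceil\frac{\ln\rho}{\varepsilon^2}\Big\rceil,$$

together with $H=M+T/\varepsilon$ and $N=\lceil\varepsilon^{-2}\ln(2nH/\varepsilon)\rceil$.

A *seed* consists of independent exponential variables $E_u,E'_u$ $(u\in V)$ of mean one. For $a,b\in\mathbb R$, it defines

$$X(a,b)=\{u: E_u\le \mathrm e^a y_u\ \text{ or }\ E'_u\le \mathrm e^b(K/M)p_u\}.$$

The *score* $s_v$ is the average, over $N$ fresh seeds, of

$$\frac1{\varepsilon\Lambda}\int_0^\varepsilon\!\!\int_0^\Lambda f_{X(a,b)}(v)\,\mathrm db\,\mathrm da. \tag{1}$$

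The integrand is constant on each of at most $(n+1)^2$ rectangles, so (1) can be computed exactly. Finally, let $\chi(z)$ equal $0$ for $z\le-1$, $\cos^2(\pi z/2)$ for $-1\le z\le0$, and $1$ for $z\ge0$.

**Algorithm 1** LOOKAHEAD GREEDY

1. Set $y\gets0$.
2. For $\lambda=1,1-\varepsilon,\dots,0$, reset $p$ to the uniform distribution and repeat the following round until $T$ updates have been made at this level.
   - Compute the score vector $s$.
   - With probability $\chi((\langle s,p\rangle-\lambda)/\varepsilon)$, make an *addition*: $y\gets y+(K/M)p$. After the $M$-th addition overall, go to Step 3.
   - Otherwise make an *update*: $p_v\gets p_v\mathrm e^{\varepsilon s_v}/\sum_u p_u\mathrm e^{\varepsilon s_u}$ for all $v$.
3. Return the set of elements obtained in $K$ independent draws from $y/K$.

Every round at level $0$ is an addition, so there are at most $H$ rounds. The following lemma is the reason for the integral in (1).

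**Lemma 1.** *Let $s$ and $s'$ be computed from $(f,y,p)$ and $(g,y',p')$ with the same seeds. Put $\Delta_y=\|\ln y-\ln y'\|_\infty$ and $\Delta_p=\|\ln p-\ln p'\|_\infty$, where $\Delta_y=0$ if $y=y'=0$. Then*

$$\|s-s'\|_\infty\le d(f,g)+\Delta_y/\varepsilon+\Delta_p/\Lambda .$$

The distribution $p$ changes $\mathrm O(\ln\rho)$ times, but its influence is damped by $\Lambda=\Theta(\ln\ln\rho)$. The influence of $y$ is not damped, but $y$ changes only $\mathrm O(\sqrt{\ln\rho})$ times.

**Theorem 1.** *For every fixed $\delta\in(0,1)$, LOOKAHEAD GREEDY runs in polynomial time, is $(1-1/\mathrm e,\delta)$-approximate on $\mathcal F$, and has sensitivity $\rho^{\mathrm O(1/\ln\ln\rho)}$. Moreover, its outputs $S,S'$ on any $f,g\in\mathcal F$ can be coupled so that*

$$\mathbb E|S\triangle S'|\le \rho^{\mathrm O(1/\ln\ln\rho)}K\,d(f,g).$$

## 3 Lower bound

We next show that a tiny perturbation can force every efficient algorithm to replace a constant fraction of its solution. The proofs for this section are in Appendix B.

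**Theorem 2.** *For all $0\le\delta<\alpha\le1$, there are $c,C>0$ with the following property. Suppose that*

$$0<\eta\le c,\qquad n\ge K\,(1/\eta)^{C\ln\ln(1/\eta)},\qquad n\le q\le\exp\Big(\frac{c\,\eta^2K}{\ln^2(1/\eta)}\Big).$$

*For every $(\alpha,\delta)$-approximate algorithm $\mathcal A$ making at most $q$ queries, there are $f_+,f_-\in\mathcal F$ and $U\subseteq V$ such that $d(f_+,f_-)\le\eta$ and*

$$\mathbb E|\mathcal A(f_+)\cap U|-\mathbb E|\mathcal A(f_-)\cap U|\ge\frac{\alpha-\delta}2K .$$

*On feasible sets, $f_+-f_-$ is modular.*

*Proof sketch.* We divide $V$ into a path of cells of increasing sizes. There are two ways to pair consecutive cells, which we call two worlds. In each world, the oracle reveals the pair containing an element but not its cell. The valuable elements lie at the small end of the path. There, the algorithm mostly obtains elements of even cells in one world and of odd cells in the other.

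The function must therefore behave according to whichever world produced the query. Consider a decreasing weight along the path, rounded to be constant on the pairs of one world or the other. A query made in either world tends to weigh more under that world's own rounding, because the later cell of each pair is larger. Hence the maximum of the two roundings selects the correct world.

A maximum is not submodular. We smooth it and take differences along a sequence of such weights, so that the resulting errors telescope. The two functions then need to differ only through a slowly varying weight, whose two roundings almost agree. ∎

Combining the three results gives our main conclusion.

**Corollary 1.** *Fix $0<\delta<\alpha\le1-1/\mathrm e$ and a sufficiently large polynomial query bound. There are $c,C>0$ such that, whenever $n/K\ge C$ and $K\ge C\ln^3n$, the infimum $\mathrm{Sens}^*$ of the sensitivities of $(\alpha,\delta)$-approximate algorithms within this query bound satisfies*

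$$c\min\Big\{\frac{\sqrt K}{\ln^{3/2}n},\ \rho^{c/\ln\ln\rho}\Big\}\le\mathrm{Sens}^*\le\min\Big\{\frac{\sqrt K\ln n}{\delta},\ \rho^{C/\ln\ln\rho}\Big\}.$$

In particular, SMOOTHED GREEDY is optimal up to powers of $\ln n$ once $n\ge K^{C'\ln\ln K}$ for a suitable constant $C'$. The next proposition shows that the instability in Theorem 2 is caused by the query bound.

**Proposition 2.** *For every $\delta>0$, there is a $(1,\delta)$-approximate algorithm $\mathcal A$, querying all $K$-element sets, such that*

$$\tfrac1K\|\mathbb E[\mathbf 1_{\mathcal A(f)}]-\mathbb E[\mathbf 1_{\mathcal A(g)}]\|_1\le 2\sqrt{d(f,g)\ln n/\delta}\qquad\text{for all } f,g\in\mathcal F.$$

*If $f-g$ is modular on feasible sets, the left-hand side is at most $2d(f,g)\ln n/\delta$.*

We do not determine whether unlimited computation gives a polylogarithmic Lipschitz bound for all perturbations.

## 4 Gradient estimation

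Let $f_\theta\in\mathcal F$ depend on a scalar parameter, with $d(f_\theta,f_{\theta'})\le|\theta-\theta'|$. This covers directional derivatives of vector parameters after rescaling. Let $Q(S)=\frac1K\sum_{v\in S}c_v$ with $|c_v|\le1$.

Given the final vector $y$ of Algorithm 1, the expectation of $Q$ is

$$\bar Q=\frac1K\sum_vc_v\big(1-(1-y_v/K)^K\big).$$

Let $\Pi$ be the probability, given the seeds, of the realized sequence of additions and updates. We differentiate $\bar Q$ and $\Pi$ with the seeds and this sequence held fixed.

**Proposition 3.** *For almost every $\theta$, the quantity $\partial_\theta\bar Q+\bar Q\,\partial_\theta\ln\Pi$ is an unbiased estimator of $\partial_\theta\mathbb E[Q(S)]$, and its second moment is $\rho^{\mathrm O(1/\ln\ln\rho)}$.*

The proof is in Appendix A. As in [18], we use a score-function term. Here it involves only $\mathrm O(\ln\rho)$ binary decisions, and the rest is differentiated pathwise.

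## 5 Applications

### 5.1 Sensitivity analysis

It is natural to read a large Jacobian as evidence that a solution is unreliable. Theorem 2 shows that it may instead reflect the cost of finding that solution. Between $f_-$ and $f_+$, every feasible value changes by at most $\eta K$, so a good solution remains good. The given efficient algorithm nevertheless changes $\Omega(K)$ of its selections, while the algorithm of Proposition 2 changes its selection probabilities by $\mathrm O(\eta K\ln n)$ in total.

### 5.2 Decision-focused learning

Take the pair from Theorem 2 and the model $f_\theta=f_-+(\theta/\eta)(f_+-f_-)$ for $\theta\in[0,\eta]$. Let the true utility be $Q(S)=|S\cap U|/K$. If the training objective $\mathbb E[Q(\mathcal A(f_\theta))]$ is absolutely continuous, its derivative is at least $(\alpha-\delta)/(2\eta)$ on a set of positive measure. There, every unbiased gradient estimator has second moment at least the square of this number. Thus the square of the lower bound in Corollary 1 applies to second moments, even with one parameter and a linear utility.

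# Appendix

## A Proofs of upper bounds

### A.1 Proof of Proposition 1

Let $\eta=d(f,g)$ and run the algorithm on $f+\theta(g-f)$. The derivative in $\theta$ of the log-probability of the output sequence is a sum of $K$ martingale differences. Each has conditional variance at most $(\eta\ln n/\delta)^2$. By the Cauchy–Schwarz inequality, $|\partial_\theta\mathbb E[Q(S)]|\le\sqrt K\eta\ln n/\delta$ whenever $|Q|\le1$. Apply this to $Q(S)=\langle c,\mathbf 1_S\rangle/K$ with $c\in[-1,1]^V$, and integrate over $\theta\in[0,1]$. ∎

### A.2 Proof of Lemma 1

Fix a seed, and let $X'$ be defined from $(y',p')$. We have $X'(a,b)\subseteq X(a+\Delta_y,b+\Delta_p)$. Monotonicity and submodularity give

$$g_{X'(a,b)}(v)\ge f_{X(a+\Delta_y,\,b+\Delta_p)}(v)-d(f,g).$$

Shifting the uniform distribution on $[0,\varepsilon]\times[0,\Lambda]$ by $(\Delta_y,\Delta_p)$ changes it by at most $\Delta_y/\varepsilon+\Delta_p/\Lambda$ in total variation. Since gains lie in $[0,1]$, this bounds $s_v-s'_v$ as claimed. The other direction is symmetric. ∎

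### A.3 Proof of Theorem 1

Each of the at most $H$ rounds uses $\mathrm O(Nn^3)$ queries, so the running time is polynomial.

**Approximation.** Let $F(x)=\mathbb E[f(R_x)]$, where $R_x$ contains each $v$ independently with probability $1-\mathrm e^{-x_v}$. Then $\partial_vF(x)=\mathbb E[f_{R_x}(v)]$ lies in $[0,1]$ and is nonincreasing in $x$. Let $O$ be an optimal set of size $K$. Submodularity gives $\langle\nabla F(x),\mathbf 1_O\rangle\ge\mathrm{OPT}-F(x)$.

Given the past, the expected score $\bar s$ is an average of $\nabla F(x)$ over the points $x=\mathrm e^ay+\mathrm e^b(K/M)p$. Each such point satisfies $x\ge y+(K/M)p$ and $\|x-y\|_1\le3\varepsilon K$. Therefore

$$\langle\bar s,\mathbf 1_O\rangle\ge\mathrm{OPT}-F(y)-3\varepsilon K,\qquad F\Big(y+\frac KMp\Big)-F(y)\ge\frac KM\langle\bar s,p\rangle. \tag{2}$$

By Hoeffding's inequality, with probability at least $1-\varepsilon$ we have $\|s-\bar s\|_\infty\le\varepsilon$ in every round. Assume this event.

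Suppose that level $\lambda$ is completed, with updates using $(s^t,p^t)$ for $t=1,\dots,T$. An update is possible only if $\langle s^t,p^t\rangle<\lambda$. The potential $\frac1K\sum_{v\in O}\ln p_v$ starts at $-\ln n$ and never exceeds $-\ln K$. Since $\ln\sum_up_u\mathrm e^{\varepsilon s_u}\le\varepsilon\langle s,p\rangle+\varepsilon^2$, the $t$-th update increases it by at least $\varepsilon\langle s^t,\mathbf 1_O\rangle/K-\varepsilon\lambda-\varepsilon^2$. Hence

$$\frac1{TK}\sum_{t}\langle s^t,\mathbf 1_O\rangle\le\lambda+\varepsilon+\frac{\ln\rho}{\varepsilon T}\le\lambda+2\varepsilon .$$

As $F(y)$ never decreases, (2) gives $\mathrm{OPT}-F(y)\le(\lambda+6\varepsilon)K$ at the end of this level. Thus, during any level $\lambda$,

$$\mathrm{OPT}-F(y)\le(\lambda+7\varepsilon)K.$$

This also holds at the first level because $\mathrm{OPT}\le K$.

An addition requires $\langle s,p\rangle\ge\lambda-\varepsilon$. By (2), it increases $F(y)$ by at least

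$$\frac KM(\lambda-2\varepsilon)\ge\frac1M\big(\mathrm{OPT}-F(y)-9\varepsilon K\big).$$

The usual recursion [11] gives $F(y)\ge(1-1/\mathrm e)\mathrm{OPT}-9\varepsilon K$ after $M$ additions.

The expected value of $k$ independent draws from $y/K$ is concave in $k$, and $F(y)$ is its average over a Poisson number $k$ of mean $K$. By Jensen's inequality, Step 3 achieves at least $F(y)$. The failure event costs at most $\varepsilon K$, so the total additive error is at most $10\varepsilon K\le\delta K$.

**Sensitivity.** Let $\eta=d(f,g)$. Run the algorithm on $f$ and $g$ with the same seeds and the same sequence of decisions.

A reset makes $\Delta_p=0$. After an addition, $\Delta_y$ is at most the previous value of $\max\{\Delta_y,\Delta_p\}$. An update increases $\Delta_p$ by at most $2\varepsilon\|s-s'\|_\infty$. Between additions $\Delta_y$ is constant, so Lemma 1 shows that each update multiplies

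$$\Delta_p+\Lambda(\eta+\Delta_y/\varepsilon)$$

by at most $1+2\varepsilon/\Lambda$. Over a stretch with $t$ updates that ends in an addition, $\max\{\eta,\Delta_y,\Delta_p\}$ therefore grows by a factor of at most $(3\Lambda/\varepsilon)\mathrm e^{2\varepsilon t/\Lambda}$. There are $M$ stretches and at most $T/\varepsilon$ updates. Hence, throughout the run,

$$\Delta_y,\Delta_p\le\Gamma\eta,\qquad\text{where}\quad\Gamma=(3\Lambda/\varepsilon)^M\mathrm e^{2T/\Lambda}=\rho^{\mathrm O(1/\ln\ln\rho)}. \tag{3}$$

Using $|a-b|\le(a+b)|\ln a-\ln b|$ and Lemma 1, we obtain

$$\|y-y'\|_1\le2K\Gamma\eta,\qquad|\langle s,p\rangle-\langle s',p'\rangle|\le5\Gamma\eta/\varepsilon. \tag{4}$$

Now couple the actual decisions optimally in each round. As $\chi$ is $(\pi/2)$-Lipschitz, they ever differ with probability at most $8H\Gamma\eta/\varepsilon^2$. If they never differ, coupling the final draws optimally gives an expected symmetric difference of at most $\|y-y'\|_1$. Thus $\mathbb E|S\triangle S'|\le(2+16H/\varepsilon^2)\Gamma K\eta$. Since $H=\mathrm O(\ln\rho)$, the theorem follows. ∎

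### A.4 Proof of Proposition 3

For fixed seeds and decisions, (4) shows that $\bar Q$ and $\Pi$ are Lipschitz in $\theta$, uniformly in the seeds. We have

$$\mathbb E[Q(S)]=\mathbb E_{\rm seeds}\sum_{\rm decisions}\Pi\,\bar Q.$$

By Fubini's theorem and dominated convergence, we may differentiate inside the expectation for almost every $\theta$. Where $\Pi=0$, its derivative vanishes whenever it exists. This proves unbiasedness.

We have $|\bar Q|\le1$ and $|\partial_\theta\bar Q|\le2\Gamma$. The term $\partial_\theta\ln\Pi$ is a sum of at most $H$ martingale differences. Since $(\chi')^2=\pi^2\chi(1-\chi)$, (4) bounds each conditional variance by $(5\pi\Gamma/\varepsilon^2)^2$. The second moment is therefore $\mathrm O(H\Gamma^2/\varepsilon^4)$. ∎

## B Proofs for Section 3

Appendices B.1–B.4 prove Theorem 2. In them, $c$ and $C$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. Symbols from Section 2 are reused with new meanings.

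### B.1 Construction

**Parameters.** Let $\gamma=(\alpha-\delta)/30$. Choose $\xi>0$ such that $1/\xi$ is an integer and $\xi/\gamma^3$ is below a sufficiently small absolute constant. Put $r=\lceil\ln(1/\eta)\rceil$, and let $\ell$ be the least positive integer with $2^{-\ell}\le\xi^5/(r\ell)$. Then $\ell=\mathrm O_\gamma(\ln r)$ and $(3/4)^\ell\le\gamma$. Define

$$R=r\ell,\qquad\varepsilon_0=2^{-\ell},\qquad\sigma=\ell/\xi^2,\qquad\beta=\sigma\lceil5\ln(1/\gamma)\rceil,\qquad L=\lceil4K/\gamma\rceil .$$

For $k=0,\dots,R$, let $\tau_k=\mathrm e^{-k/\ell}$ and $\sigma_k=2\sigma/\tau_k$. Let $J=\lceil2\mathrm e^r\sigma_R\rceil+1$. We will use

$$R\varepsilon_0\le\xi^5,\qquad L\le K/\xi,\qquad\varepsilon_0L\le\xi^4K/R. \tag{5}$$

**Cells and worlds.** Partition $V$ uniformly at random into cells $V_\sigma,\dots,V_J$, where $|V_j|=Kj^\beta$ for $j<J$ and $|V_J|\ge KJ^\beta$. This is possible if $n\ge KJ^{\beta+1}=K\exp(\mathrm O_\gamma(r\ln r))$, which is the assumption on $n$. For a set $S$, write $x_j=|S\cap V_j|$ and $|x|=|S|$.

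For each world $\omega\in\{+1,-1\}$, let $t_j^\omega=j-\omega(-1)^j/2$. Cells with the same value of $t^\omega_j$ form a *class*, and this value is the *position* of the class. Thus a class has the form $V_{j-1}\cup V_j$ with $(-1)^j=\omega$, where $V_{\sigma-1}=\emptyset$. The fraction $\pi_j$ of this class lying in $V_{j-1}$ satisfies

$$\frac{\pi_j}{1-\pi_j}\le\mathrm e^{-\beta/j}. \tag{6}$$

There is one exception: if $(-1)^J=-\omega$, then $V_J$ is a class by itself, which we call *exceptional*.

**Weights.** For $t>0$, let

$$\phi_k(t)=\frac1{1+(t/\sigma_k)^\ell},\qquad b_k=\phi_k(1-\phi_k),\qquad\nu_k=b_k+\varepsilon_0 .$$

We have $-\phi_k'=\ell b_k/t$ and $|(\ln b_k)'|\le\ell/t$. Hence $b_k(t)\asymp b_k(j)$ and $\nu_k(t)\asymp\nu_k(j)$ whenever $j\ge\sigma$ and $|t-j|\le2$.

We also have $b_k(t)\le\min\{t/\sigma_k,\sigma_k/t\}^\ell$ and $(t/\sigma_{k-1})^\ell=\mathrm e\,(t/\sigma_k)^\ell$. These give

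$$|\phi_k'|\le\xi^2\tau_k\nu_k,\qquad\phi_k-\phi_{k-1}\asymp b_k,\qquad\nu_{k-1}\asymp\nu_k. \tag{7}$$

For the first inequality, treat the cases $t\ge\sigma_k/2$ and $t<\sigma_k/2$ separately.

Define the linear forms

$$B_k^\omega=\sum_j\phi_k(t_j^\omega)x_j,\qquad A_k=\sum_j\nu_k(j)x_j,\qquad D_k=\frac{B_k^+-B_k^-}2=\frac12\sum_j(-1)^jd_{k,j}x_j,$$

where $d_{k,j}=\phi_k(j-\frac12)-\phi_k(j+\frac12)$. By (7), $0<d_{k,j}\le C\xi^2\tau_k\nu_k(j)$.

**Smoothed maxima.** Fix a smooth function $\mu$ with $\mu(z)=|z|$ for $|z|\ge1$. Let

$$u_k=\xi^3\tau_k^2A_k,\qquad W_k=u_k\,\mu(D_k/u_k),\qquad\tilde B_k=\frac{B_k^++B_k^-}2+W_k,$$

with $W_k(0)=0$. Then

$$\omega D_k\ge u_k\quad\Longrightarrow\quad\tilde B_k=B_k^\omega. \tag{8}$$

The function $(u,D)\mapsto u\mu(D/u)$ has first derivatives bounded by $C$ and second derivatives bounded by $C/u$. The coefficients of $x_j$ in $u_k$ and $D_k$ are at most $C\xi^2\tau_k\nu_k(j)$ in absolute value. Hence, for $x\ne0$,

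$$|\partial_jW_k|\le C\xi^2\nu_k(j),\qquad|\partial_{ij}W_k|\le C\xi\,\frac{\nu_k(i)\nu_k(j)}{A_k}. \tag{9}$$

**Objective functions.** Let $P(z)=0$ for $z\le1$ and $P(z)=z-1-\ln z$ for $z\ge1$. For $k=1,\dots,R$, set

$$m_k=\gamma^2K\big(1/R+\mathrm e^{-k}+\mathrm e^{k-R-1}\big),$$

$$a_k^\omega=B_k^\omega-B_{k-1}^\omega+\varepsilon_0|x|,\qquad\tilde a_k=\tilde B_k-\tilde B_{k-1}+\varepsilon_0|x| .$$

On $\{x\ge0:|x|\le L\}$, define

$$\Phi=\sum_{k=1}^Rm_kP(\tilde a_k/m_k),\qquad F_\omega=B_R^\omega+2\gamma|x|-\Phi,$$

$$G_\omega=B_R^\omega+2\gamma|x|-\sum_{k=1}^Rm_kP(a_k^\omega/m_k).$$

The penalty $\Phi$ is common to both worlds. The function $G_\omega$ depends only on the numbers of elements in the classes of world $\omega$.

Finally, let $\psi(0)=0$, and let $\psi'$ equal $1$ on $[0,2]$, $(4-z)/2$ on $[2,4]$, and $0$ thereafter. Define

$$f_\omega(S)=\frac K{1+2\gamma}\,\psi\big(F_\omega(x)/K\big)\quad\text{if }|S|\le L,\qquad f_\omega(S)=\frac{3K}{1+2\gamma}\quad\text{otherwise}.$$

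Define $g_\omega$ from $G_\omega$ in the same way.

### B.2 Submodularity

**Lemma 2.** *The functions $f_\pm$ and $g_\pm$ belong to $\mathcal F$. Moreover, $d(f_+,f_-)\le\eta$, and $f_+-f_-$ is modular on feasible sets.*

*Proof.* By (7) and (9), we have $\partial_j\tilde a_k\asymp\nu_k(j)$, and hence $\tilde a_k\asymp A_k$. Put $z_k=\tilde a_k/m_k$. Then $z_k\asymp z_{k+1}$. Since $m_1,m_R\ge\gamma^2K/\mathrm e$, we also have $z_1,z_R\le C\gamma^{-3}$. Call $k$ *active* if $z_k>1$.

The function $\Phi$ vanishes near the origin and has a locally Lipschitz gradient. Write $P'_k=P'(z_k)=(1-1/z_k)_+$, with the convention $P'_0=P'_{R+1}=0$. Except at finitely many points of each coordinate line, summation by parts gives

$$\partial_{ij}\Phi=\sum_{k\text{ active}}\frac{\partial_i\tilde a_k\,\partial_j\tilde a_k}{m_kz_k^2}+\sum_{k=0}^R(P'_k-P'_{k+1})\,\partial_{ij}W_k. \tag{10}$$

The $k$-th term of the first sum is at least $c\,\nu_k(i)\nu_k(j)/(A_kz_k)$.

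The $k$-th term of the second sum vanishes unless some $k'\in\{k,k+1\}\cap[1,R]$ is active. In that case,

$$|P'_k-P'_{k+1}|\le C\gamma^{-3}/z_{k'}.$$

For $0<k<R$, this holds because the difference is at most $1/\min\{z_k,z_{k+1}\}$. For $k\in\{0,R\}$, it follows from the bound on $z_1$ and $z_R$.

By (7) and (9), the second sum in (10) is therefore at most $C\xi\gamma^{-3}$ times the first in absolute value. Our choice of $\xi$ gives $\partial_{ij}\Phi\ge0$ for all $i,j$, including $i=j$. So $\nabla F_\omega$ is nonincreasing.

Since $0\le P'\le1$ and $\partial_j\tilde a_k\ge0$,

$$0\le\partial_j\Phi\le\partial_j(\tilde B_R-\tilde B_0)+R\varepsilon_0\le\phi_R(t_j^\omega)+C\xi^2 .$$

Thus $\gamma\le\partial_jF_\omega\le1+2\gamma$. The function $G_\omega$ has the same two properties, as can be seen from its definition and the identity

$$G_\omega=B_0^\omega+(2\gamma-R\varepsilon_0)|x|+\sum_{k=1}^R\big(a_k^\omega-m_kP(a_k^\omega/m_k)\big). \tag{11}$$

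Composition with the nondecreasing concave function $\psi$ preserves monotonicity and decreasing gains. At $|x|=L$, both $F_\omega$ and $G_\omega$ are at least $4K$, so $\psi$ has reached its maximum value $3$. The constant extension therefore preserves submodularity, and $f_\pm,g_\pm\in\mathcal F$.

Finally, $F_+-F_-=2D_R$ is linear, with coefficients at most $\xi^2\mathrm e^{-r}$ in absolute value. Since $\psi'$ is $\frac12$-Lipschitz and $\partial_jF_\omega\le2$,

$$d(f_+,f_-)\le\xi^2\mathrm e^{-r}(1+L/K)\le\eta.$$

On feasible sets $F_\omega\le2K$, so $\psi$ acts as the identity and $f_+-f_-$ is modular. ∎

### B.3 Indistinguishability

Fix $\omega$ and condition on the classes of world $\omega$. This determines $g_\omega$. The divisions of the classes into cells remain uniform and independent.

**Lemma 3.** *For every fixed $S\subseteq V$,*

$$\Pr[f_\omega(S)\ne g_\omega(S)]\le(R+1)\exp\big(-c\,\xi\,\mathrm e^{-2r}K/R\big).$$

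*Proof.* We may assume $|S|\le L$. Let $t(v)$ be the position of the class of $v$, and put $\hat A_k=\sum_{v\in S}\nu_k(t(v))$. This quantity is deterministic, and $\hat A_k\asymp A_k$. Call $k\in\{0,\dots,R\}$ *heavy* if $\hat A_k\ge\xi K/R$.

If $k$ or $k-1$ is not heavy, then both $\tilde a_k$ and $a_k^\omega$ are at most $C\xi K/R\le m_k$. The $k$-th penalty then vanishes in both $F_\omega$ and $G_\omega$. By (8), it therefore suffices to show that $\omega D_k\ge u_k$ for every heavy $k$.

Fix a heavy $k$. An element of the class $V_{j-1}\cup V_j$ contributes $d_{k,j}/2$ to $\omega D_k$ if it lies in $V_j$, and $-d_{k,j-1}/2$ otherwise. Since $|(\ln(-\phi_k'))'|\le(\ell+1)/t$ and $\beta\ge\ell/\xi^2$, we have $d_{k,j-1}\le\mathrm e^{\beta/(2j)}d_{k,j}$. By (6), the expected contribution is at least

$$\tfrac14\,d_{k,j}\big(1-\mathrm e^{-\beta/(2j)}\big)\ge0. \tag{12}$$

Call $v$ *near* if $t(v)\in[\sigma_k/2,2\sigma_k]$. The exceptional class contains no near element. For a near element, we have $d_{k,j}\ge c\xi^2\tau_kb_k(t(v))$ and $\beta/(2j)\ge\tau_k/10$. So (12) is at least $c\xi^2\tau_k^2b_k(t(v))$. All other elements have $b_k(t(v))\le\varepsilon_0$. By (5),

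$$\sum_{v\in S\text{ near}}b_k(t(v))\ge\hat A_k-2\varepsilon_0L\ge\hat A_k/2 .$$

The total contribution of the exceptional class is, in absolute value, at most

$$L\phi_k(J-\tfrac12)\le L(2\mathrm e^r)^{-\ell}\le\varepsilon_0L\mathrm e^{-2r}\le\xi^3\tau_k^2\hat A_k.$$

Hence $\mathbb E[\omega D_k]\ge c\xi^2\tau_k^2\hat A_k$. On the other hand, $u_k\le C\xi^3\tau_k^2\hat A_k$, which is at most half of this lower bound.

The contribution of each $v$ lies in an interval of length at most $C\xi^2\tau_k\nu_k(t(v))$. The squares of these lengths sum to at most $C\xi^4\tau_k^2\hat A_k$. Hoeffding's moment-generating-function bound also holds for sampling without replacement [10, Theorem 4]. Applying it within each class, and using independence between classes, gives

$$\Pr[\omega D_k<u_k]\le\exp(-c\tau_k^2\hat A_k)\le\exp\big(-c\,\xi\,\mathrm e^{-2r}K/R\big).$$

A union bound over $k$ completes the proof. ∎

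### B.4 Proof of Theorem 2

Let $S_\omega=\mathcal A(g_\omega)$. Given the classes and the random bits of $\mathcal A$, the queries of this run are fixed. By Lemma 3, the run on $f_\omega$ with the same bits returns $S_\omega$, except with probability

$$q(R+1)\exp\big(-c\,\xi\,\mathrm e^{-2r}K/R\big)\le\gamma. \tag{13}$$

Here we used $R=\mathrm O_\gamma(\ln^2(1/\eta))$, the inequalities $R+1\le q$ and $1/\gamma\le q$, and the assumed upper bound on $q$.

By (11), each element of $V_\sigma$ adds at least $\phi_0(\sigma+\frac12)+\gamma\ge1$ to $G_\omega$. Thus $G_\omega$ has a feasible value of at least $K$. On feasible sets $g_\omega=G_\omega/(1+2\gamma)$, so the approximation guarantee gives

$$\mathbb E[G_\omega(S_\omega)]\ge(\alpha-\delta-2\gamma)K .$$

We have $z-P(z)\le2\sqrt z$ and $\sum_km_k\le3\gamma^2K$. On feasible sets, $\sum_ka_k^\omega\le2K$. By the Cauchy–Schwarz inequality, the last sum in (11) is then at most $5\gamma K$. Hence

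$$\mathbb E[B_0^\omega(S_\omega)]\ge(\alpha-\delta-9\gamma)K.$$

Since $\phi_0(t)\le\varepsilon_0\le\gamma$ for $t\ge4\sigma$, the set $S_\omega$ contains, in expectation, at least $(\alpha-\delta-10\gamma)K$ elements of classes with position at most $4\sigma$.

Let $U$ be the union of the cells $V_j$ with $j$ even and $j\le4\sigma$. Given the classes, $S_\omega$ is independent of their division into cells. By (6), $\pi_j\le\gamma$ for $j\le4\sigma+1$.

In world $+1$, every class with position at most $4\sigma$ has its larger cell in $U$. In world $-1$, every cell of $U$ is the smaller cell of its class. Therefore

$$\mathbb E|S_+\cap U|\ge(\alpha-\delta-11\gamma)K,\qquad\mathbb E|S_-\cap U|\le\gamma K .$$

Together with (13), this yields

$$\mathbb E|\mathcal A(f_+)\cap U|-\mathbb E|\mathcal A(f_-)\cap U|\ge(\alpha-\delta-14\gamma)K\ge\frac{\alpha-\delta}2K$$

on average over the partition. Some partition attains this bound, and Lemma 2 supplies the remaining claims. ∎

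### B.5 Proof of Corollary 1

The upper bound follows from Proposition 1 and Theorem 1. For the lower bound, let

$$1/\eta=\min\big\{c'\sqrt K/\ln^{3/2}n,\ \rho^{c'/\ln\ln\rho}\big\}.$$

For a sufficiently small $c'>0$, the conditions on $n$ and $q$ in Theorem 2 hold for the given polynomial query bound. If $n/K$ and $K/\ln^3n$ are sufficiently large, $\eta$ is also small enough. Theorem 2 then gives $\mathrm{Sens}(\mathcal A)\ge(\alpha-\delta)/(2\eta)$. ∎

### B.6 Proof of Proposition 2

For a distribution $p$ on $K$-element sets, let $x(p)=\mathbb E_p[\mathbf 1_S]$. Put $\tau=\delta/(2\ln n)$. The algorithm samples from the maximizer of

$$\mathbb E_p[f(S)]-\tau\sum_Sp_S\ln p_S-\tau\sum_vx_v(p)\ln x_v(p).$$

Each of the two entropies lies in $[0,K\ln n]$, so the loss is at most $\delta K$. The maximizer is unique and has full support.

Let $p,p'$ be the maximizers for $f,g$, with marginals $x,x'$. Subtracting their optimality conditions and applying Pinsker's inequality [6] to $x/K$ and $x'/K$, we obtain

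$$\sum_S(f(S)-g(S))(p_S-p'_S)\ge\tau\sum_v(x_v-x'_v)\ln\frac{x_v}{x'_v}\ge\frac\tau K\|x-x'\|_1^2 .$$

The left-hand side is at most $2K\,d(f,g)$. If $f-g$ is modular on feasible sets, it is at most $d(f,g)\|x-x'\|_1$. These two bounds give the two claims. ∎
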